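\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UMA}{\mathcal{U}}
\newcommand{\Bx}{\mathtt{Box}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\hdim}{\operatorname{hdim}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The Topological Price of Polynomial Memory]{The Topological Price of Polynomial Memory: a Dichotomy for Monotone Societies of Model Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A universal memory architecture (UMA) stores its beliefs in quadratic space, and pays for this with a model space that has no holes.
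Guralnik and Koditschek suggested that a community of such agents might make up for the loss.
We study communities whose verdicts on which worlds are possible are pooled by a monotone rule.

Take any class of model spaces, over a finite set of sensor readings, that contains equality and is closed under conjunction and forgetting.
If its members can be stored in polynomially many bits, then the complex of worlds accepted by $m$ agents has homotopy dimension bounded in terms of $m$ and the class alone, however many sensors are used.
If they cannot, then three agents produce, up to homotopy and as a connected component, the double suspension of any non-empty finite complex.
This is a topological characterization of the constraint languages with few subpowers.
For UMAs, the largest dimension attained by $m$ agents is $\Theta(m^2)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation.}
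An agent that revises its beliefs in real time cannot afford to entertain arbitrary sets of possible worlds.
Guralnik and Koditschek~\cite{GK} therefore ask for a class of model spaces whose members are cheap to describe, admit minimal revisions, and are cheap to reason over.
Their answer, the UMA, keeps a record of implications between pairs of Boolean sensors.
The resulting model spaces are median, and the associated cubical complexes are contractible.

The spaces in which robots move are seldom contractible, and the simulations in~\cite{GK} already run into difficulty on a circle.
That paper closes with two proposals for stronger representations: enlarge the set of sensors, and distribute the task over a community of specialized agents.
One could also look for a better class of model spaces than the median one.

This leads to a basic question.
Is the loss of topology a peculiarity of UMAs, or is it forced by the demand for small memory?
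We prove that it is forced, even when all three remedies are combined, as long as the community has bounded size and pools its verdicts monotonically.

\subsection{Contributions: Memory versus Topology.}
A set $V$ of possible worlds spans a polyhedral complex $\Bx(V)$, which for Boolean sensors is the concept presentation of~\cite{GK}.
A \emph{fragment} is a class of model spaces, over a finite set of readings, that contains equality and is closed under conjunction and forgetting.
It is \emph{succinct} if its members on $n$ sensors can be named by polynomially many bits.
A \emph{society} consists of $m$ members of the fragment and a monotone rule, such as disjunction or majority vote, deciding which worlds it accepts.
Communities are left informal in~\cite{GK}, and this definition is ours.

\paragraph{\bf A Dichotomy.}
Over a succinct fragment, the complex of a society of $m$ agents is homotopy equivalent to a complex whose dimension is bounded independently of the number of sensors and of the rule.
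Over every other fragment, unions of three model spaces realize all double suspensions as components (Theorem~\ref{thm:main}).
Polynomial memory is thus \emph{equivalent} to the inability of bounded societies to represent holes of arbitrarily high dimension.

\paragraph{\bf The Rate for UMAs.}
The largest homotopy dimension attained by $m\geq4$ UMAs is at least $\lfloor m^2/4\rfloor-1$ and less than $8m^2$ (Theorem~\ref{thm:uma}).
In particular, a configuration space with homology in degree $d$ requires more than $\sqrt{d/8}$ agents, whatever the sensors.

\subsection{Related Work.}
Fragments are the relational clones of universal algebra, and succinct fragments are said there to have \emph{few subpowers}.
Berman et al.~\cite{BIMMVW} characterized them by cube terms, and Idziak et al.~\cite{IMMVW} drew the consequences for constraint solving and learning.
We use the structure theorems of Kearnes and Szendrei~\cite{KS} and of Markovi\'c, Mar\'oti and McKenzie~\cite{MMM}.

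The closest results concern the topology of a \emph{single} solution space.
Schnider and Weber~\cite{SW} proved a topological counterpart of Schaefer's dichotomy for Boolean constraints.
Meyer~\cite{Meyer} and Meyer and Opr\v{s}al~\cite{MO} treated all finite domains; the latter build on Larose and Z\'adori~\cite{LZ}.
Their dividing line is the existence of a Taylor polymorphism, which makes every component of every solution complex contractible.
That line does not detect memory: it puts Horn theories, which need exponentially many bits, on the same side as UMAs.
Our theorem shows that the topology of three agents does detect it.

A nerve argument~\cite{CGG} controls $\bigcup_j\Bx(V_j)$, but the complex $\Bx(\bigcup_jV_j)$ also contains cells that several agents cover only jointly.
These cells are the whole difficulty, and they are the reason why the rate for UMAs is quadratic rather than linear.

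Several ideas in the proofs have known origins.
Passing from a decision tree to a cell structure goes back to the study of evasiveness~\cite{KSS,Forman}.
The upper bound for UMAs uses a greedy choice of disjoint terms, as in~\cite{BN}, and the matching argument behind Tarsi's lemma~\cite{AL,Kullmann}.
The lower bound adapts the selector construction of Nordstr\"om and Razborov~\cite{NR}, who used it to count variables in minimally unsatisfiable sets of $k$-DNF formulae.

\subsection{Structure of this Paper.}
Section~\ref{sec:defs} gives the definitions and the two theorems.
Section~\ref{sec:protocols} reduces bounds on homotopy dimension to the design of a query protocol.
Section~\ref{sec:uma} treats UMAs, Section~\ref{sec:succinct} treats all succinct fragments, and Section~\ref{sec:large} treats the remaining ones.
Section~\ref{sec:discussion} discusses the scope of the results.
Quoted results and most of the proofs are collected in the appendices.

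\section{Model Spaces and their Societies.}\label{sec:defs}
Fix a finite set $A$ of readings, $|A|\geq2$, and write $[n]=\{1,\dots,n\}$.
A \emph{world} on $n$ sensors is an element of $A^n$, and a \emph{model space} is a subset of $A^n$.
For $I\subseteq[n]$ we write $x_I$ for the restriction of a world $x$, and $\pr_IV=\{x_I: x\in V\}$.

\subsection{Fragments.}
\begin{definition}[fragment]
A \emph{fragment} is a class $\CC$ of model spaces that contains $\varnothing$, $A$ and the diagonal of $A^2$, and is closed under Cartesian products, intersections, permutations of the sensors and projections.
It is \emph{succinct} if it has at most $2^{\mathrm{poly}(n)}$ members on $n$ sensors.
\end{definition}
Closure under intersection gives every set of observations a least model space containing it, so that minimal revision is well defined.
Closure under projection allows an agent to discard a sensor.

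\begin{example}[the UMA fragment]
For $A=\{0,1\}$, the solution sets of 2-CNF formulae form a succinct fragment $\UMA$.
Its non-empty members are the duals of the non-degenerate pointed complemented relations of~\cite{GK}.
We always regard them as subsets of the Hamming cube and do not merge equivalent sensors, since different agents may disagree about equivalence.
\end{example}

\begin{example}
Affine subspaces over a finite field, together with $\varnothing$, form a succinct fragment.
So do the cosets of subgroups in the powers of a finite group.
The solution sets of Horn formulae form a fragment that is not succinct.
\end{example}

\subsection{The Complex of a Model Space.}
A \emph{box} is a product $\sigma=\prod_i\sigma_i$ of non-empty subsets of $A$, and $\sigma_I=\prod_{i\in I}\sigma_i$.
Boxes, ordered by inclusion, are the faces of a product of $n$ simplices with vertex set $A$.
The dimension of $\sigma$ is $\sum_i(|\sigma_i|-1)$.

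\begin{definition}
For $V\subseteq A^n$, let $\Bx(V)$ be the subcomplex formed by the boxes contained in $V$.
The \emph{homotopy dimension} $\hdim X$ of a complex $X$ is the least dimension of a CW complex homotopy equivalent to $X$.
\end{definition}

\subsection{Societies.}
\begin{definition}[society]
A \emph{society of $m$ agents} over $\CC$ consists of members $V_1,\dots,V_m\subseteq A^n$ of $\CC$ and a monotone function $g\colon\{0,1\}^m\to\{0,1\}$.
Its model space is
\[
V=\{x\in A^n : g(\mathbf 1_{V_1}(x),\dots,\mathbf 1_{V_m}(x))=1\}.
\]
Let $h_\CC(m)$ be the supremum of $\hdim\Bx(V)$ over all such societies and all $n$.
\end{definition}
Agents with private sensors are included, since each $V_j$ may ignore any of the coordinates.

\begin{theorem}[dichotomy]\label{thm:main}
Let $\CC$ be a fragment over a finite set $A$.
\begin{enumerate}
\item If $\CC$ is succinct, then $h_\CC(m)<\infty$ for every $m$.
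\item If $\CC$ is not succinct, then for every non-empty finite simplicial complex $Z$ there are $V_1,V_2,V_3\in\CC$ such that a connected component of $\Bx(V_1\cup V_2\cup V_3)$ is homotopy equivalent to the double suspension $\Sigma^2Z$.
If $\CC$ contains all singletons $\{a\}$, this component may be taken to be the whole complex.
\end{enumerate}
In particular, $\CC$ is succinct if and only if $h_\CC(3)<\infty$.
\end{theorem}

\begin{theorem}[rate for UMAs]\label{thm:uma}
For all $m\geq1$ one has $h_\UMA(m)<8m^2$.
For $m\geq4$ one has $h_\UMA(m)\geq\lfloor m^2/4\rfloor-1$, already for societies whose rule is disjunction.
\end{theorem}

\section{From Protocols to Cell Structures.}\label{sec:protocols}
An operation $w\colon A^p\to A$, $p\geq2$, is \emph{cyclic} if $w(a,\dots,a)=a$ and $w(a_1,\dots,a_p)=w(a_2,\dots,a_p,a_1)$.
It acts on worlds coordinatewise, and on boxes by
\[
w(\sigma^1,\dots,\sigma^p)=\{w(x^1,\dots,x^p): x^s\in\sigma^s\}.
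\]
The action on boxes is monotone and invariant under cyclic shifts, and $w(\sigma,\dots,\sigma)\supseteq\sigma$.

\begin{definition}[test]
A \emph{$w$-test} is a pair $(I,Y)$, where $I\subseteq[n]$ and $Y$ is a subcomplex of $\Bx(A^I)$ each of whose connected components is closed under $w$.
\end{definition}
If a whole subcomplex is closed under $w$, then so is each component $K$, because the image of the poset $K^p$ is connected and meets $K$.
Hence $(I,\Bx(U))$ is a test whenever $U\subseteq A^I$ is closed under $w$.

\begin{definition}[protocol]
A \emph{$w$-protocol} is a finite deterministic procedure that applies adaptively chosen $w$-tests to an unknown box $\sigma$.
If $\sigma_I\in Y$, the test \emph{passes}, and the protocol learns only that.
Otherwise the test \emph{fails}, the protocol learns $\sigma_I$, and the sensors in $I$ are said to have been \emph{read}.
The sequence of answers is the \emph{transcript} of $\sigma$.

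The protocol is \emph{sound} for $V$ if, whenever $\sigma\subseteq\sigma'$ have the same transcript and $\sigma'$ contains a world outside $V$, so does $\sigma$.
\end{definition}

\begin{proposition}\label{prop:morse}
If, for some cyclic $w$, there is a sound $w$-protocol for $V$ that reads at most $D$ sensors on every box, then $\hdim\Bx(V)\leq(|A|-1)D$.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:morse}. \end{proof}

Tests that pass cost nothing.
This is what makes bounds independent of $n$ possible.

\section{Societies of UMAs.}\label{sec:uma}
The two halves of Theorem~\ref{thm:uma} follow from Proposition~\ref{prop:morse} and the next two statements.

\begin{proposition}\label{prop:umaupper}
Let $w$ be the ternary majority operation on $\{0,1\}$.
The model space of any society of $m$ agents over $\UMA$ has a sound $w$-protocol that reads fewer than $8m^2$ sensors.
\end{proposition}
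\begin{proof} See Appendix~\ref{pf:umaupper}. \end{proof}

\begin{proposition}\label{prop:umalower}
For all $s,t\geq2$ there is a union $V$ of $s+t$ members of $\UMA$ such that $\Bx(V)$ has the integral homology of a sphere of dimension $st-1$.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:umalower}. \end{proof}

In the second construction, $s$ agents single out one of $s$ contexts, and the other $t$ agents are reused in every context.

\begin{corollary}\label{cor:need}
If $X$ has non-zero homology in degree $d$, then a society over $\UMA$ whose complex is homotopy equivalent to $X$ has more than $\sqrt{d/8}$ agents.\qed
\end{corollary}

\section{Societies over a Succinct Fragment.}\label{sec:succinct}
Fix a succinct fragment $\CC$ and a society $V_1,\dots,V_m\subseteq A^n$ with model space $V$.
A \emph{polymorphism} of $\CC$ is an operation on $A$ preserving every member of $\CC$, and it is \emph{idempotent} if $f(a,\dots,a)=a$ for all $a$.
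By a \emph{subpower} we mean a subset of some $A^I$ that is closed under all idempotent polymorphisms.
Subpowers form a fragment containing $\CC$ and all singletons, so fixing some coordinates in a subpower gives a subpower.

By Fact~\ref{fact:cube}, $\CC$ has a $k$-cube polymorphism for some $k$.
In this section and in Appendix~\ref{app:succinct}, \emph{bounded} means bounded by a function of $m$, $k$ and $|A|$.

\subsection{Splitting and Repair.}
A set $R\subseteq A^n$ has the \emph{parallelogram property} if, for every partition of the sensors into two blocks,
\[
(\alpha,\gamma),\ (\alpha,\gamma'),\ (\alpha',\gamma)\in R\quad\Longrightarrow\quad(\alpha',\gamma')\in R.
\]

\begin{lemma}[splitting]\label{lem:split}
Each $V_j$ equals $L_j\cap R_j$, where $R_j$ is a subpower with the parallelogram property and
\[
L_j=\{x : x_I\in\pr_IV_j\text{ whenever }1\leq|I|\leq k\}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{pf:split}. \end{proof}

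We call the $L_j$ \emph{local constraints} and the $R_j$ \emph{parallelogram constraints}.
For a set $Q$ of constraints, let $W_Q$ be the set of worlds that lie in no member of $Q$.
If $x\notin V$ and $Q$ is the set of constraints violated by $x$, then $W_Q\cap V=\varnothing$, because the rule is monotone.
A protocol is therefore sound provided that, for every $Q$,
\begin{equation}\label{eq:goal}
\sigma\subseteq\sigma'\text{ have the same transcript and }\sigma'\cap W_Q\neq\varnothing
\quad\Longrightarrow\quad\sigma\cap W_Q\neq\varnothing .
\end{equation}

Write $u[J\leftarrow v]$ for the world equal to $v$ on $J$ and to $u$ elsewhere.

\begin{lemma}[repair]\label{lem:repair}
There is a bounded $r$ such that, for every $Q$:
\begin{enumerate}
\item if $u\in W_Q$ and $v\in A^n$, then every set of $r$ sensors has a non-empty subset $J$ with $u[J\leftarrow v]\in W_Q$;
\item if a box $\sigma$ meets $W_Q$, then every world in $\sigma$ differs from some world in $\sigma\cap W_Q$ on fewer than $r$ sensors.
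\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:repair}. \end{proof}

\subsection{Local Constraints.}
The first phase of the protocol confines the local constraints to a bounded set of sensors.

\begin{proposition}\label{prop:local}
There is a protocol, all of whose tests have the form $(I,\Bx(U))$ with $U$ a subpower, with the following property.
On every box $\sigma$ it reads a set $S_0$ of bounded size.
If $\sigma$ meets $W_Q$, then there is $u\in\sigma\cap W_Q$ such that every world agreeing with $u$ on $S_0$ violates all the local constraints in $Q$.
\end{proposition}
\begin{proof} See Appendix~\ref{pf:local}. \end{proof}

\subsection{Parallelogram Constraints.}
A constraint such as a long linear equation cannot be confined in this way.
Instead, we read enough sensors to be able to compensate for a change in any unread one.

For $\alpha,\beta\in A^I$, write $\alpha\approx_R\beta$ if $\alpha$ and $\beta$ have the same set of completions to a world of $R$.
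Replacing $\alpha$ by $\beta$ in a world then does not affect its membership in $R$.
The parallelogram property says that \emph{one} common completion implies $\alpha\approx_R\beta$.
For a set $\RR$ of parallelogram constraints, $\approx_\RR$ is the intersection of the relations $\approx_R$, $R\in\RR$.

Suppose that a set $S$ of sensors has been read, with result $\tau$.
Call a parallelogram constraint $R$ \emph{active} if there are a box $\rho$ with $\rho_S=\tau$ and a set $Q$ of constraints such that
\[
\varnothing\neq\rho\cap W_Q\subseteq R .
\]
A constraint that has become inactive remains so as more sensors are read.

\begin{lemma}[active constraints]\label{lem:active}
There is a bounded $N$ such that the following hold for all $S$ and $\tau$.
\begin{enumerate}
\item If $R$ is active, then $S$ does not contain $r$ pairwise disjoint non-empty sets $T$ with $\tau_T\not\subseteq\pr_TR$.
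\item Suppose all members of $\RR$ are active, $T\subseteq S$ and $|T|=N$.
Then there is $i\in T$ such that, with $T'=\{j\in T:j<i\}$, the sets $\tau_{T'}\times\{a\}$, $a\in\tau_i$, all meet the same $\approx_\RR$-classes of $A^{T'\cup\{i\}}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:active}. \end{proof}

By Dirichlet's theorem there is a prime $p>|A|$ with $p\equiv1\pmod{(|A|^N)!}$.
By Fact~\ref{fact:cyclic}, $\CC$ has a cyclic polymorphism $w$ of arity $p$, which we now fix.

Let $\RR$ be a set of parallelogram constraints, $\tau$ a box over a set $T$ of at most $N$ sensors, and $i\notin T$.
Call $a\in A$ \emph{viable} if $\tau\times\{a\}\subseteq\pr_{T\cup\{i\}}R$ for all $R\in\RR$.
Call viable readings $a,b$ \emph{exchangeable} if $\tau\times\{a\}$ and $\tau\times\{b\}$ meet the same $\approx_\RR$-classes.
The classes of this equivalence relation need not be subpowers, and this is the reason for our choice of $p$.

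\begin{lemma}\label{lem:closed}
Every class of exchangeable readings is closed under $w$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:closed}. \end{proof}

Consequently, asking whether $\sigma_i$ lies in a single such class is a $w$-test.

\subsection{Proof of Theorem~\ref{thm:main}(1).}
\paragraph{\bf The protocol.}
First run the protocol of Proposition~\ref{prop:local}, reading $S_0$.
Then visit the sensors $i\notin S_0$ in increasing order, in a sequence of \emph{rounds}.
At the start of a round, let $\RR$ be the set of currently active constraints and put $T=\varnothing$.
At sensor $i$, test whether $\sigma_i$ lies in a single class of exchangeable readings with respect to $\RR$ and $\sigma_T$.
If the test fails, add $i$ to $T$.
When $|T|=N$ the round is complete, and a new one begins with the next sensor.

\paragraph{\bf Boundedly many sensors are read.}
At most $m$ complete rounds end with a member of their $\RR$ inactive.
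Consider any other complete round, and let $i\in T$ be given by Lemma~\ref{lem:active}(2).
The test at $i$ failed, and the only possible reason is that some $a\in\sigma_i$ was not viable.
Hence $\sigma_T\not\subseteq\pr_TR$ for some $R$ that is active at the end of the round.
By Lemma~\ref{lem:active}(1), each $R$ accounts for at most $r-1$ such rounds.
So there are at most $mr$ complete rounds, and at most $|S_0|+(mr+1)N$ sensors are read.

\paragraph{\bf Soundness.}
We verify~\eqref{eq:goal}.
Let $Q_0$ be obtained from $Q$ by deleting the parallelogram constraints that are inactive at the end of the protocol.
Apply Proposition~\ref{prop:local} to $\sigma'$ and $Q_0$ to obtain $u\in\sigma'\cap W_{Q_0}$.

Let $i$ be an unread sensor.
Its test passed, for some $T$ and $\RR$, and this $\RR$ contains every parallelogram constraint of $Q_0$.
Pick $a\in\sigma_i$.
Both $a$ and $u_i$ lie in $\sigma'_i$, so they are exchangeable, and there is $\beta\in\sigma'_T$ with $(u_T,u_i)\approx_\RR(\beta,a)$.
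Make this replacement in $u$.
It changes neither $u_{S_0}$ nor any other unread sensor, so $u$ stays in $\sigma'\cap W_{Q_0}$.

The boxes $\sigma$ and $\sigma'$ agree on the sensors that were read.
After treating every unread sensor we therefore have $u\in\sigma\cap W_{Q_0}$.
Finally, if $\sigma$ meets some $W_{Q'}$ and $R$ is inactive, then by definition $\sigma$ meets $W_{Q'\cup\{R\}}$.
Restoring the deleted constraints one at a time proves~\eqref{eq:goal}.
Proposition~\ref{prop:morse} completes the proof.\qed

\section{Fragments that are not Succinct.}\label{sec:large}
By Facts~\ref{fact:cube} and~\ref{fact:blocker}, a fragment that is not succinct can express arbitrarily long disjunctions once constants are allowed.
Three agents suffice to turn these into topology.
We keep the meaning of \emph{subpower} from Section~\ref{sec:succinct}.

\begin{proposition}\label{prop:universal}
If $\CC$ is not succinct and $Z$ is a non-empty finite simplicial complex, then there are subpowers $U_1,U_2,U_3$ with $\Bx(U_1\cup U_2\cup U_3)\simeq\Sigma^2Z$.
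\end{proposition}
\begin{proof} See Appendix~\ref{pf:universal}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If $\CC$ contains all singletons, then all its polymorphisms are idempotent, and $U_j\in\CC$ by Fact~\ref{fact:galois}.

In general, let $\bar a\in A^{|A|}$ list the elements of $A$, and let $U'_j\in\CC$ be the closure of $\{\bar a\}\times U_j$ under all polymorphisms.
A polymorphism sends $(\bar a,\dots,\bar a)$ to $\bar a$ only if it is idempotent, so $(\bar a,x)\in U_j'$ if and only if $x\in U_j$.
Put
\[
V_j=\{(z,z,x):(z,x)\in U'_j\}\in\CC .
\]
Since $z$ is duplicated, it is constant on every box contained in $V_1\cup V_2\cup V_3$.
The boxes with $z=\bar a$ form a copy of the connected complex $\Bx(U_1\cup U_2\cup U_3)$, which is therefore a component.
Taking $Z$ to be a sphere shows that $h_\CC(3)=\infty$.
\end{proof}

\section{Discussion.}\label{sec:discussion}

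\paragraph{\bf Adding sensors and adding agents.}
None of our upper bounds involves the number of sensors.
Appending conjunctions or delayed queries, as proposed in~\cite{GK}, cannot circumvent them so long as each agent remains a UMA on the enlarged set of sensors.
For example, the configuration torus of an arm with $d$ freely rotating joints needs more than $\sqrt{d/8}$ agents.
Spheres have topological complexity at most $3$ in Farber's sense~\cite{Farber}, so the number of agents needed to represent a space is not bounded by any function of that invariant.
These are statements about representation; we make no claim about which control tasks a community can perform with an unfaithful model.

\paragraph{\bf The role of monotonicity.}
A single veto removes the obstruction.
Let $Z$ be a flag complex, let $V_1\in\UMA$ consist of the indicator vectors of its simplices, including the empty one, and let $V_2=\{0\}$.
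The boxes in $V_1\smallsetminus V_2$ are the intervals in the poset of non-empty simplices, and these form the standard cubical subdivision of $Z$.
So two UMAs represent any finite polyhedron if one may overrule the other.

\paragraph{\bf Open questions.}
The bound in Theorem~\ref{thm:main}(1) comes from Ramsey theory and is very large.
We do not know whether $h_\CC(m)$ is bounded by a polynomial in $m$ for every succinct $\CC$.
Nor do we know whether a bounded monotone society of UMAs can represent every finite $2$-complex up to homotopy.

\appendix

\section{Appendix: Results Used without Proof.}
Throughout, $\CC$ is a fragment over a finite set $A$.
For $k\geq2$, a \emph{$k$-cube operation} $f$ has its arguments indexed by the non-empty subsets of $[k]$ and satisfies the following.
For all $j\in[k]$ and $a,b\in A$, it returns $a$ when the arguments indexed by sets containing $j$ equal $b$ and all the others equal $a$.
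Such an operation is idempotent and is a Taylor operation.

\begin{fact}[\cite{Geiger,BKKR}]\label{fact:galois}
A model space belongs to $\CC$ if and only if it is closed under all polymorphisms of $\CC$.
\end{fact}

\begin{fact}[\cite{BIMMVW}]\label{fact:cube}
$\CC$ is succinct if and only if it has a $k$-cube polymorphism for some $k$.
\end{fact}

\begin{fact}[\cite{KS}]\label{fact:critical}
Suppose $\CC$ has a $k$-cube polymorphism.
Let $R$ be a subpower of arity greater than $k$ which is \emph{critical}: it is not a product of subpowers on two non-empty blocks of coordinates, and it is not the intersection of the subpowers properly containing it.
Then $R$ has the parallelogram property.
\end{fact}

\begin{fact}[\cite{BK}]\label{fact:cyclic}
If $\CC$ has an idempotent Taylor polymorphism, for instance a cube polymorphism, then it has a cyclic polymorphism of every prime arity $p>|A|$.
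\end{fact}

\begin{fact}[\cite{MMM}]\label{fact:blocker}
If $\CC$ has no cube polymorphism, then there are subpowers $\varnothing\neq C\subsetneq D\subseteq A$ such that $D^n\smallsetminus(D\smallsetminus C)^n$ is a subpower for every $n$.
\end{fact}

\begin{fact}[special case of {\cite[Theorem 3.2]{MO}}]\label{fact:contractible}
Let $K$ be a finite connected poset with a monotone map $w\colon K^p\to K$, $p\geq2$, that is invariant under cyclic shifts and satisfies $w(x,\dots,x)\geq x$.
Then $K$ is contractible.
\end{fact}

We also use Ramsey's theorem and the finite unions theorem~\cite{GRS}, the sunflower lemma~\cite{ER}, and the nerve theorem and the homotopy between comparable poset maps~\cite{Bjorner}.

\section{Appendix: Proof of Proposition~\ref{prop:morse}.}\label{pf:morse}
Order the possible answers to each test by putting ``pass'' first, followed by the boxes outside $Y$ in order of non-decreasing dimension.
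Order the transcripts lexicographically.
Suppose $\sigma\subseteq\sigma'$ have different transcripts.
At the first test where they differ, $\sigma'$ fails, since $Y$ is a subcomplex, and $\sigma$ either passes or returns a smaller box.
Hence the transcript of $\sigma$ comes first.
It follows that the boxes of $\Bx(V)$ having one of the first $t$ transcripts form a subcomplex $X_t$.

Consider the $t$-th transcript, in which a set $S$ is read with result $\tau$.
The boxes with this transcript are those of the form $\tau\times\rho$ that pass all the tests it records as passed.
The corresponding boxes $\rho$, over $[n]\smallsetminus S$, form a subcomplex $Y_t$.

Let $K$ be a component of $Y_t$, and let $\rho^1,\dots,\rho^p\in K$.
For each passed test $(I,Y)$, the boxes $(\tau\times\rho^s)_I$ lie in one component of $Y$, so their image under $w$ lies in $Y$.
That image contains $(\tau\times w(\rho^1,\dots,\rho^p))_I$.
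Thus $w$ maps $K^p$ into $Y_t$, and by connectedness into $K$.
By Fact~\ref{fact:contractible}, $K$ is contractible.

By soundness, either all or none of the boxes $\tau\times\rho$, $\rho\in K$, lie in $V$.
So $X_t$ is obtained from $X_{t-1}$ by attaching, for certain components $K$, the product $\tau\times K$ along $\partial\tau\times K$.
Since $K$ is contractible, $\tau\times K$ deformation retracts onto $(\partial\tau\times K)\cup(\tau\times\{v\})$ for any vertex $v$ of $K$.
Up to homotopy, $X_t$ is therefore obtained from $X_{t-1}$ by attaching cells of dimension $\dim\tau\leq(|A|-1)D$.
The proposition follows by induction on $t$ and cellular approximation.\qed

\section{Appendix: Societies of UMAs (proofs).}

\subsection{Proof of Proposition~\ref{prop:umaupper}.}\label{pf:umaupper}
A \emph{literal} assigns a value to one sensor.
Each $V_j$ is the set of worlds containing none of a list of \emph{forbidden patterns}, each consisting of one literal or of two literals on different sensors.
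Every subset of $\{0,1\}^2$ is closed under majority, so ``no world of $\sigma$ contains the pattern $\pi$'' is a test.
So is ``$\sigma_i$ is a singleton''.

\paragraph{\bf First stage.}
For each agent $j$, go through its forbidden patterns, testing each one that shares no literal with those already \emph{selected} for $j$.
If the test fails, select the pattern.
Stop if $2m-1$ patterns have been selected, and call $j$ \emph{weak}.
Otherwise call $j$ \emph{strong}, and call the literals of its selected patterns its \emph{pivots}.
A strong agent has at most $4m-4$ pivots, and each of its forbidden patterns occurring in a world of $\sigma$ contains one.
The set $S_0$ read in this stage has size at most $m(4m-2)$.

\paragraph{\bf Second stage.}
Form a bipartite graph between the sensors $i\notin S_0$ and the pairs $(j,c)$, where $c$ is a pivot of a strong agent $j$.
Join $i$ to $(j,c)$ if $c$ and some literal on $i$ form a forbidden pattern of $j$.
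Starting with $B=\varnothing$, visit each $i\notin S_0$.
If no matching covers $B\cup\{i\}$, \emph{skip} $i$.
Otherwise test whether $\sigma_i$ is a singleton, and add $i$ to $B$ if it is not.
At the end $|B|\leq m(4m-4)$, so fewer than $8m^2$ sensors have been read in total.

\paragraph{\bf Soundness.}
Let $F$ consist of $B$ and the skipped sensors.
Then $B$ is a maximal matchable subset of $F$.
Matchable sets form a matroid, so a matching $M$ of $B$ is a maximum matching of the graph restricted to $F$.
By K\H{o}nig's theorem, this restricted graph has a vertex cover consisting of one end of each edge of $M$.
Let $B'\subseteq B$ be the set of sensors in the cover.
The pairs in the cover are matched by $M$ to the sensors of $B\smallsetminus B'$.

Let $\sigma\subseteq\sigma'$ have this transcript, and let $u'\in\sigma'\smallsetminus V$.
The two boxes agree outside the skipped sensors, and $\sigma_i=\{0,1\}$ for $i\in B$.
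Define $u\in\sigma$ as follows.
Outside $F\smallsetminus B'$, let $u=u'$.
If $i\in B\smallsetminus B'$ is matched to $(j,c)$, choose $u_i$ so that it forms a forbidden pattern of $j$ with $c$.
On the skipped sensors choose any values allowed by $\sigma$.

Suppose $j$ is strong and $u'\notin V_j$.
Then $u'$ contains a forbidden pattern $\pi$ of $j$ with a pivot $c$, and $u$ also contains $c$.
If $\pi$ does not involve $F\smallsetminus B'$, then $u$ contains $\pi$.
Otherwise $(j,c)$ lies in the cover, and its partner in $M$ completes $c$ to a forbidden pattern in $u$.
In both cases $u\notin V_j$.

Keep one forbidden pattern in $u$ for each such $j$.
Then treat the weak agents one at a time.
At most $2m-2$ literals have been kept so far, and they contradict at most $2m-2$ of the agent's $2m-1$ disjoint selected patterns.
Keep one that is not contradicted.
All the kept literals extend to a world of $\sigma$, which is rejected by every agent that rejects $u'$.
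By monotonicity it lies outside $V$.\qed

\subsection{Proof of Proposition~\ref{prop:umalower}.}\label{pf:umalower}
Take sensors $x_1,\dots,x_s$, $z_1,\dots,z_{s-1}$ and $y_{ij}$, for $i\in[s]$ and $j\in\mathbb Z/t$, so that $n=2s-1+st$.
Put $z_0=0$ and $z_s=1$.
The agents are
\begin{align*}
G_i&:\ \text{at least two of }z_{i-1},\ x_i,\ \neg z_i\text{ are true} &&(i\in[s]),\\
H_j&:\ \textstyle\bigwedge_{i}\,(x_i\to y_{ij})\wedge(x_i\to\neg y_{i,j+1}) &&(j\in\mathbb Z/t).
\end{align*}
All are given by 2-CNF formulae.
Let $V$ be their union.

A world outside every $G_i$ satisfies $x_i\leq z_i-z_{i-1}$ for all $i$.
So $z$ steps from $0$ to $1$ at a unique index $i$, and $x$ is either zero or the $i$-th unit vector $e_i$.
If $x=0$, the world lies in every $H_j$.
If $x=e_i$, it lies in some $H_j$ unless the row $(y_{ij})_j$ is constant.
The complement of $V$ is thus the union of the $2s$ faces
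\[
F_{i,\varepsilon}=\{x=e_i;\ \ z_l=1\Leftrightarrow l\geq i;\ \ y_{ij}=\varepsilon\text{ for all }j\},\qquad i\in[s],\ \varepsilon\in\{0,1\}.
\]

The complement of $\Bx(V)$ in the sphere $\partial[0,1]^n$ is homotopy equivalent to the poset of proper faces of the cube that are not contained in $V$.
This poset is the union of the upper sets $O_{i,\varepsilon}$ of proper faces meeting $F_{i,\varepsilon}$.
For a non-empty set $J$ of indices $(i,\varepsilon)$, let $O_J$ be the corresponding intersection.
A proper face lies in $O_J$ if and only if, at each sensor, it allows every value prescribed there by a member of $J$.

If $J$ contains all $2s$ indices, both values are prescribed at every sensor, and $O_J=\varnothing$.
Otherwise exactly one value $a$ is prescribed at some sensor $l$.
Indeed, if $J$ contains exactly one of $(i,0),(i,1)$ for some $i$, take $y_{i0}$; if it contains neither, take $x_i$.
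Replacing $\sigma_l$ by $\{a\}$ is then a decreasing monotone map of $O_J$ to itself, and its image has a greatest element, a facet.
So $O_J$ is contractible.

By the nerve theorem the complement of $\Bx(V)$ is homotopy equivalent to $S^{2s-2}$.
By Alexander duality, $\Bx(V)$ has the homology of a sphere of dimension $n-2-(2s-2)=st-1$.\qed

\section{Appendix: Succinct Fragments (proofs).}\label{app:succinct}

\subsection{Proof of Lemma~\ref{lem:split}.}\label{pf:split}
Let $R_j$ be the intersection of all subpowers that contain $V_j$ and have the parallelogram property.
It has that property too, and $V_j\subseteq L_j\cap R_j$.
Given $u\in L_j\smallsetminus V_j$, choose a subpower $R\supseteq V_j$ maximal among those omitting $u$.
Write $R=R'\times A^{[n]\smallsetminus I}$ with $I$ as small as possible.

Every subpower properly containing $R'$ contains $u_I$.
If $R'$ were a product on two blocks, the cylinder over one of the factors would omit $u_I$ and hence equal $R'$, contradicting the choice of $I$.
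So $R'$ is critical.
Moreover $|I|>k$, because $u\in L_j$.
By Fact~\ref{fact:critical}, $R'$ has the parallelogram property, and therefore so does $R$.
Hence $u\notin R_j$.\qed

\subsection{Proof of Lemma~\ref{lem:repair}.}\label{pf:repair}
By the finite unions theorem there is $r$ such that every colouring of the non-empty subsets of an $r$-set with $2m$ colours admits disjoint non-empty sets $J_1,\dots,J_k$, all of whose non-empty unions have the same colour.

If (1) fails, colour each $J$ by a constraint of $Q$ containing $u[J\leftarrow v]$.
We obtain one constraint of $Q$ containing all the worlds $u[\bigcup_{l\in E}J_l\leftarrow v]$, $\varnothing\neq E\subseteq[k]$.
Constraints are subpowers, and the $k$-cube polymorphism applied to these worlds returns $u$.
This contradicts $u\in W_Q$.

For (2), given $v\in\sigma$, choose $u\in\sigma\cap W_Q$ differing from $v$ on as few sensors as possible.
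If they differed on $r$ or more, (1) would give a better choice.\qed

\subsection{Proof of Proposition~\ref{prop:local}.}\label{pf:local}
A \emph{violation} of $L_j$ is a partial assignment $\pi\in A^I\smallsetminus\pr_IV_j$ with $1\leq|I|\leq k$.
For each $j$ the protocol builds a list of violations that occur in $\sigma$ and whose domains have been read.
Put $h=mk+r$.
Call a partial assignment $\kappa$, possibly empty, \emph{saturated} for $j$ if it is extended by $h$ violations on this list whose domains are pairwise disjoint outside the domain of $\kappa$.

\paragraph{\bf The protocol.}
For each $j$, visit each set $I$ with $1\leq|I|\leq k$ once.
Let $S$ be the set read so far.
Let $U$ be the set of $x\in A^I$ such that $(\alpha,x_{I\smallsetminus S})\in\pr_IV_j$ for every $\alpha\in\sigma_{I\cap S}$ that extends no saturated assignment.
This is a subpower.
Apply the test $(I,\Bx(U))$.

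If it passes, every violation in $\sigma_I$ extends a saturated assignment.
If it fails, there is a violation in $\sigma_I$ whose restriction to $I\cap S$ extends no saturated assignment.
Saturated assignments have their domains in $S$, so the violation itself extends none.
Append one such violation to the list.

\paragraph{\bf The lists are bounded.}
The listed violations have distinct domains, each of size at most $k$.
By the sunflower lemma, a sufficiently long list contains $h|A|^k+1$ violations whose domains form a sunflower.
Some $h+1$ of them have the same restriction $\kappa$ to its core.
Then $\kappa$ was already saturated when the last of these was appended, which is impossible.
So the set $S_0$ read by the protocol has bounded size.

\paragraph{\bf Moving the violations into $S_0$.}
Take $u\in\sigma\cap W_Q$, and for each local constraint in $Q$ mark one violation of it contained in $u$.
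Suppose the marked violation of $L_j$ has a domain not contained in $S_0$.
The test for that domain passed, so the violation extends a saturated $\kappa$.

Let $\rho\subseteq\sigma$ be the box obtained by fixing the values of $u$ on the domain of $\kappa$ and on the domains of the other marked violations.
The latter involve fewer than $mk$ sensors.
So at least $r$ of the $h$ listed violations witnessing the saturation of $\kappa$ avoid these sensors outside the domain of $\kappa$, and some $v\in\rho$ contains $r$ of them simultaneously.

Since $u\in\rho\cap W_Q$, Lemma~\ref{lem:repair}(2) turns $v$ into a world of $\rho\cap W_Q$ by fewer than $r$ changes, none of them on the domain of $\kappa$.
One of the $r$ violations survives, and its domain lies in $S_0$.
Replace $u$ by this world and mark the surviving violation for $L_j$; the other marks are unaffected.
After at most $m$ such steps, all marked violations have their domains in $S_0$.\qed

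\subsection{Proof of Lemma~\ref{lem:active}.}\label{pf:active}
For each active $R$, fix $\rho^R$ and $Q^R$ with $\rho^R_S=\tau$ and $\varnothing\neq\rho^R\cap W_{Q^R}\subseteq R$.

(1) Given $r$ such sets $T$, choose a world of $\rho^R$ whose restriction to each of them lies outside $\pr_TR$.
By Lemma~\ref{lem:repair}(2), fewer than $r$ changes move it into $\rho^R\cap W_{Q^R}$, and hence into $R$.
One of the $r$ restrictions is unchanged, a contradiction.

(2) Choose $T_0\subseteq T$ of size at least $N/2^{|A|}$ on which $\tau_j$ is a fixed set $B$.
For $R\in\RR$ and $a\in B$, Lemma~\ref{lem:repair}(2) gives $u^{R,a}\in\rho^R\cap W_{Q^R}$ that differs from $a$ on fewer than $r$ sensors of $T_0$.
Delete all these exceptional sensors from $T_0$; there are at most $m|A|r$ of them.

Colour each $J\subseteq T_0$ with $1\leq|J|\leq r$ by the set of triples $(R,a,b)\in\RR\times B\times B$ for which $u^{R,a}[J\leftarrow b]\in R$.
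Here $b$ also denotes the constant world.
The number of colours is bounded.
If $N$ is large enough, Ramsey's theorem gives $H\subseteq T_0$ of size $|A|\,r!+1$ on whose subsets the colour depends only on $|J|$.

Fix $(R,a,b)$ and put $u=u^{R,a}$.
By Lemma~\ref{lem:repair}(1), there is $J\subseteq H$ of some size $s\in[r]$ with $u[J\leftarrow b]\in\rho^R\cap W_{Q^R}\subseteq R$.
So $R$ contains $u[J\leftarrow b]$ for \emph{every} $s$-subset $J$ of $H$, and it also contains $u$.
Comparing $u$ with $u[J\leftarrow b]$, the parallelogram property gives $a^s\approx_Rb^s$ on any $s$ sensors of $H$, where $a^s$ denotes the constant tuple.
Comparing two $s$-subsets that differ by one exchange gives $(a,b)\approx_R(b,a)$ on any two sensors of $H$.
Since $s$ divides $r!$, for all $a,b\in B$ we obtain
\begin{equation}\label{eq:rules}
a^{r!}\approx_\RR b^{r!}\qquad\text{and}\qquad(a,b)\approx_\RR(b,a)
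\end{equation}
on any $r!$, respectively any two, sensors of $H$.

Let $i=\max H$, let $a,b\in B$ and let $\beta\in\tau_{T'}$.
Some reading occurs at least $r!$ times in $\beta$ on $H\smallsetminus\{i\}$.
Starting from $(\beta,b)$, use~\eqref{eq:rules} to replace $r!$ of these occurrences by $a$, and then to swap one of them with the $b$ at sensor $i$.
This gives $(\beta,b)\approx_\RR(\beta',a)$ with $\beta'\in\tau_{T'}$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:closed}.}\label{pf:closed}
The argument is a variant of Taylor's commutativity argument~\cite{Taylor}.
All algebraic notions refer to the single operation $w$.
Let $K$ be a class of exchangeable readings, and let $B$ and $C$ be the subalgebras generated by $K$ and by $\tau$.
By idempotence, $\tau\times K$ generates $C\times B$.
Hence $C\times B\subseteq\pr_{T\cup\{i\}}R$ for all $R\in\RR$, and every element of $B$ is viable.

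On a projection of $R$, the relation $\approx_R$ means having a common completion in $R$, so it is a congruence.
Let $\bar C$ and $E$ be the quotients of $C$ and $C\times B$ by $\approx_\RR$, and let $\bar\tau\subseteq\bar C$ be the image of $\tau$.
The formula $\varphi_a[\beta]=[(\beta,a)]$ defines a homomorphism $\bar C\times B\to E$.
By idempotence each $\varphi_a$ is a homomorphism.
It is injective, since a common completion of $(\beta,a)$ and $(\beta',a)$ yields one of $\beta$ and $\beta'$.

Fix $o\in K$.
The image of $\varphi_o$ contains the classes of all elements of $\tau\times K$, and these generate $E$.
So $\varphi_o$ is an isomorphism, and $g_a=\varphi_o^{-1}\varphi_a$ is a permutation of the finite set $\bar C$ for every $a\in B$.
We have $g_o=\mathrm{id}$,
\[
K=\{a\in B: g_a(\bar\tau)=\bar\tau\},
\]
and
\begin{equation}\label{eq:hom}
w(g_{a_1}c_1,\dots,g_{a_p}c_p)=g_{w(a_1,\dots,a_p)}\,w(c_1,\dots,c_p).
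\end{equation}

Put $e(a)=w(a,o,\dots,o)$.
Since $w$ is cyclic, \eqref{eq:hom} shows that applying $g_a$ to any one argument of $w$ has the effect of applying $g_{e(a)}$ to its value.
Doing this to each argument of $w(c,\dots,c)=c$ in turn gives
\[
g_{w(a_1,\dots,a_p)}=g_{e(a_1)}\cdots g_{e(a_p)} .
\]
In particular $g_a=g_{e(a)}^{\,p}$.
As $|\bar C|\leq|A|^N$ and $p\equiv1\pmod{(|A|^N)!}$, this says that $g_a=g_{e(a)}$.
Therefore $g_{w(a_1,\dots,a_p)}=g_{a_1}\cdots g_{a_p}$, which preserves $\bar\tau$ whenever all the $a_s$ lie in $K$.\qed

\section{Appendix: Proof of Proposition~\ref{prop:universal}.}\label{pf:universal}
Let $C\subsetneq D$ be as in Fact~\ref{fact:blocker}, and fix $c\in C$ and $d\in D\smallsetminus C$.
The set of sensors is $P\sqcup M$, where $P$ is the set of vertices of $Z$ and $M$ is its set of maximal simplices.
Call a pair $\{v,F\}$, with $v\in P$ and $F\in M$, \emph{bad} if $v\notin F$.
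The \emph{support} of $x\in D^{P\sqcup M}$ is the set of sensors whose reading lies in $C$.
Define subsets of $D^{P\sqcup M}$ by
\begin{align*}
U_1&=\{x: x\text{ equals }d\text{ on }P\},\qquad U_2=\{x: x\text{ equals }d\text{ on }M\},\\
U_3&=\{x:\text{the support of $x$ meets both $P$ and $M$ and is not a bad pair}\}.
\end{align*}
The first two are clearly subpowers.
The supports allowed in $U_3$ form a non-empty upward closed family.
So $U_3$ is defined by conditions of the form ``the support meets $J$'', and it is a subpower by Fact~\ref{fact:blocker}.
Put $U=U_1\cup U_2\cup U_3$.

\paragraph{\bf Reduction to a cube.}
Let $f\colon D\to\{c,d\}$ send $C$ to $c$ and the rest to $d$.
The set $U$ is preserved by applying $f$ at any one sensor.
The inclusions $\sigma\subseteq\prod_i(\sigma_i\cup f\sigma_i)\supseteq\prod_if\sigma_i$ therefore take place within $\Bx(U)$, and they show that $\Bx(U)\simeq\Bx(U\cap\{c,d\}^{P\sqcup M})$.
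Identify the worlds of this cube with their supports.
Those lying in $U$ are all the subsets of $P\sqcup M$ except the bad pairs.

\paragraph{\bf The first suspension.}
The subsets of size at least two that lie in $U$ form a non-empty upward closed family.
They span a complex that is star-shaped about the top vertex, hence contractible.

Add the singletons one at a time.
The link of $\{l\}$ is the full simplex on those $l'\neq l$ for which $\{l,l'\}$ is not bad.
It is non-empty, because every vertex of $Z$ lies in a maximal simplex and every maximal simplex has a vertex.
So the complex remains contractible.

Finally add $\varnothing$.
Its link is the flag complex $\Lambda$ of sets containing no bad pair.
Coning off $\Lambda$ in a contractible complex gives $\Bx(U)\simeq\Sigma\Lambda$.

\paragraph{\bf The second suspension.}
It is known that $\Lambda\simeq\Sigma Z$~\cite{NaRe}; we recall why.
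The complex $\Lambda$ is the union of the full simplex on $P$ and the union $\Lambda'$ of the closed stars of the vertices $F\in M$.
Since $M$ is a simplex of the flag complex $\Lambda$, every intersection of these stars is a cone.
So $\Lambda'$ is contractible, by the nerve theorem.
A subset of $P$ lies in $\Lambda'$ if and only if it is contained in some $F\in M$, that is, if and only if it is a simplex of $Z$.
Thus $\Lambda$ is a union of two contractible subcomplexes meeting in $Z$, and $\Bx(U)\simeq\Sigma^2Z$.\qed

\end{document}
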